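# How much confounding can pass a balance test? Minimax detection of composition effects in causal survival embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal survival embeddings split the difference between two observed survival distributions into a treatment effect and a composition effect due to covariate shift. García-Meixide and Matabuena, who introduced them, suggested building a test for that shift on their estimator. We determine how large a composition effect can escape every test of covariate balance.

The density ratio and the conditional mean embedding range over sufficiently large source balls of orders $\alpha,\beta\in[0,1/2]$, with no condition on eigenvalue decay. Censoring satisfies Stute's conditions, and a control is still under observation at a finite horizon with probability at least $\kappa$. For a class of kernels that includes a Gaussian kernel with intercept on $\mathbb R^p$, paired with a Gaussian time kernel, we find the minimax separation rate within a factor $\log n$, and up to constants outside one explicit region.

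For $\alpha<1/4$ the rate is $n^{-\min\{1/2,\,3(\alpha+\beta)/(2+4\alpha)\}}$. It is attained by a test that has no regularisation parameter and never looks at the survival times. When $\kappa\asymp n^{-c}$, the times improve the exponent if and only if $\alpha>1/4$, $\beta<1/4$ and $c<4(\alpha-\beta)/(1+4\alpha)$.

## 1 Introduction

When treatment is not randomised, two Kaplan–Meier curves can differ because the treatment changes survival or because the arms contain different kinds of patients. Distributional versions of the Oaxaca–Blinder decomposition separate these explanations (Chernozhukov, Fernández-Val and Melly, 2013). The part due to the patients is the *composition effect*.

García-Meixide and Matabuena (2023), henceforth GM, carry out this decomposition in a reproducing kernel Hilbert space (RKHS) under right censoring, extending Muandet et al. (2021). Let $\alpha$ and $\beta$ be the source exponents of the covariate density ratio and of the conditional mean embedding. Corollary 2 of GM gives their estimator the rate

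$$n^{-(\alpha+\beta)/\{2(1+\beta+\max(1-\alpha,\alpha))\}}. \tag{1}$$

They also propose testing for covariate shift between the arms through RKHS norms of differences of estimated embeddings. They do not develop this test.

The proposal is unusual because it uses censored outcomes to test a hypothesis about covariates. There is a good reason to do so, since a shift matters for the comparison of survival curves only through its composition effect. If a test has high power whenever that effect exceeds $\rho$, then passing the test supports the conclusion that the effect is below $\rho$. We ask how small $\rho$ can be, and whether the survival times help to make it smaller.

### 1.1 Our results and contributions

Let $s=\alpha+\beta$, and let $\kappa$ be a lower bound for the probability that a control is still under observation at the horizon. Define

$$\varepsilon_X=\max\{n^{-3/(2+4\alpha)},\,n^{-2/(1+4\alpha)}\},\qquad \varepsilon_T=(n^2\kappa)^{-1/(1+2s)}. \tag{2}$$

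The first entry of the maximum is the larger one when $\alpha<1/4$. Our results hold for $\alpha,\beta\in[0,1/2]$ under the assumptions of Section 5.2. The lower bounds need a sufficiently rich kernel and a sufficiently large source radius.

- **Tests that use only covariates.** Their minimax separation is $n^{-1/2}+\varepsilon_X^{s}$, up to constants. One test attains it for all $\alpha$ and $\beta$ simultaneously.

- **Arbitrary tests.** Their minimax separation is
$$n^{-1/2}+\min\{\varepsilon_X,\max(\varepsilon_T,1/n)\}^{s}.$$
This is exact up to constants if $\alpha<1/4$, or $s\ge1/2$, or $n\kappa\le n^{2s}$. Elsewhere our bounds differ by at most a factor of order $\log n$.

- **The value of the survival times.** For $\alpha<1/4$ they cannot improve the rate, whatever the censoring level. For $\alpha>1/4$ and $\beta<1/4$ they give a polynomial gain, which disappears at an explicit level of censoring.

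- **The parametric rate.** For fixed $\kappa$, separation $n^{-1/2}$ is possible exactly when $\alpha+3\beta\ge1$ or $\alpha+\beta\ge1/2$. This includes $(\alpha,\beta)=(0,1/3)$, where (1) is $n^{-1/14}$.

Our tests control their level in finite samples under arbitrary censoring. Their power does not require a bounded density ratio.

### 1.2 Other related work

Hansen and Bowers (2008) study omnibus balance tests and their local power. Bicalho, Bouyamourn and Dunning (2022) compare fitted control outcomes between the arms, and our second test follows their idea. Kernel tests for the treatment effect itself concern a different null hypothesis (Martinez-Taboada, Ramdas and Kennedy, 2023; Zenati and Gretton, 2026). We know of no published minimax rate for balance testing with separation measured by the composition effect.

The closest minimax results are those of Hagrass, Sriperumbudur and Li (2024) on spectrally regularised versions of the maximum mean discrepancy test of Gretton et al. (2012); see also Hagrass and Sriperumbudur (2026). They measure separation by the $L^2$ norm of a centred density ratio, with the pooled law as reference. Without a decay assumption they obtain the minimax rate $n^{-2\alpha/(1+4\alpha)}$ for $\alpha\ge1/2$, or for $\alpha\ge1/4$ with bounded eigenfunctions. Their adaptive test loses an iterated logarithm. Our Corollary 2, with the control law as reference, covers all $\alpha\in[0,1/2]$, shows that the exponent changes at $1/4$, and has no loss for adaptation.

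Several ingredients of our proofs come from elsewhere.

- Hiding rare atoms among more frequent ones is the lower-bound device of discrete closeness testing (Batu et al., 2013; Chan et al., 2014). Our first kernel is an RKHS analogue of the flattening step of Diakonikolas and Kane (2016).
- Random-sign priors go back to Ingster (1987). Robins et al. (2009) perturb two nuisance functions with common signs.
- Chebyshev moment matching is used as in Wu and Yang (2019). Zeng et al. (2024) apply moment matching to treatment effects with discrete covariates.
- Calibration by random signs follows Fromont et al. (2012). The choice of weights in the proof of Lemma 3 is familiar from kernel mean matching (Yu and Szepesvári, 2012).
- Our regression step uses the synthetic responses of Koul, Susarla and Van Ryzin (1981). Its analysis uses the regret inequality of Cesa-Bianchi, Long and Warmuth (1996) and a covariance bound of the kind in Bach and Moulines (2013).

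### 1.3 Organisation of the paper

Section 2 fixes notation and Section 3 defines the testing problem. Section 4 constructs the tests. Section 5 contains the assumptions and the two main theorems. Section 6 evaluates the exponents in examples, and Section 7 discusses limitations. Auxiliary results are proved in the Appendix.

## 2 Preliminaries

A control subject has covariates $X\in\mathcal X$ with law $P$, a survival time $T>0$ and a censoring time $C>0$. We observe

$$T^*=\min\{T,C\},\qquad \Delta=1(T\le C),\qquad X.$$

Write $G(t)=\mathbb P(C\ge t)$. Covariates in the treated arm have law $Q$. We omit the treated times, since the model does not restrict them and the composition effect does not involve them.

Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal G$, and let $l$ be a kernel on times with RKHS $\mathcal H$. Write $k_x=k(x,\cdot)$ and $l_t=l(t,\cdot)$. Let $\mathcal F$ be the $\mathcal H$-valued RKHS with kernel $k\,\mathrm{Id}$. We identify $f\in\mathcal F$ with the Hilbert–Schmidt operator $\mathcal G\to\mathcal H$ for which $fk_x=f(x)$.

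Fix an error probability $\eta\in(0,1/2)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\eta$, $\alpha$, $\beta$, the kernels, the horizon and the radius $R$ below. They never depend on $n$, $\kappa$ or the law of the data.

## 3 Population elements

### 3.1 The composition effect

Let $F(x)=\mathbb E[l_T\mid X=x]$ be the conditional mean embedding in the control arm, and put

$$\mu_{T\langle0|0\rangle}=\int F\,dP,\qquad \mu_{T\langle0|1\rangle}=\int F\,dQ.$$

Under conditional exogeneity and $Q\ll P$, the second element embeds the survival distribution that the treated would have had under control. If $\mu_{T\langle1|1\rangle}$ embeds their actual survival distribution, then

$$\mu_{T\langle1|1\rangle}-\mu_{T\langle0|0\rangle}=A+\big(\mu_{T\langle1|1\rangle}-\mu_{T\langle0|1\rangle}\big),\qquad A=\int F\,d(Q-P).$$

The bracket is the effect on the treated. The composition effect $A$ is, up to sign, the embedding of term (A) in the decomposition of GM.

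### 3.2 Separation rates

**Definition 1.** A test has *separation* $\rho$ in a model if it rejects with probability at most $\eta$ under every law of the model with $P=Q$, and with probability at least $1-\eta$ under every law of the model with $\|A\|_{\mathcal H}\ge\rho$.

Let $\rho_n^*$ be the infimum of the separations of all tests. Let $\rho_n^X$ be the infimum over tests that use only the covariates of the two arms.

Suppose an estimator of $A$ has error below $\rho/2$ with probability at least $1-\eta$ throughout the model. Thresholding its norm gives a test with separation $\rho$. A lower bound on $\rho_n^*$ therefore limits estimation of $A$ as well.

## 4 Empirical tests of covariate balance

For convenience, take $3n$ controls, split into three folds of size $n\ge2$, and $n$ treated subjects. Let $U_1,\dots,U_n$ be the covariates in the third fold and $V_1,\dots,V_n$ those of the treated.

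Given a kernel $K$ with $K(x,x)\le1$, let $L(x,y)=K(x,y)+K(x,y)^2$ and

$$H_{ij}=L(U_i,U_j)+L(V_i,V_j)-L(U_i,V_j)-L(V_i,U_j).$$

The test $\varphi[K]$ rejects when

$$\sum_{i<j}H_{ij}>\Big(\frac2\eta\sum_{i<j}H_{ij}^2\Big)^{1/2}.$$

The squared term ensures that an alternative which inflates the variance also increases the signal. This is why no bound on $dQ/dP$ is needed. Put

$$D_K=\iint K\,d(Q-P)\,d(Q-P),\qquad \|K\|_P^2=\iint K^2\,dP\,dP.$$

**Lemma 1.** *If $P=Q$, then $\varphi[K]$ rejects with probability at most $\eta/2$. There is a constant $B_0=B_0(\eta)$ such that it rejects with probability at least $1-\eta/2$ whenever*

$$D_K\ge B_0\big(\|K\|_P/n+1/n^2\big).$$

*Proof.* See Appendix.

We learn two kernels from the first two folds.

**The covariate kernel.** Let $\widehat{\mathcal C}=n^{-1}\sum_i k_{X_i}\otimes k_{X_i}$ on the first fold, and set

$$K_1(x,y)=\langle k_x,(I+n\widehat{\mathcal C})^{-1/2}k_y\rangle_{\mathcal G}.$$

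If $\mathbf K$ is the Gram matrix of that fold and $\mathbf k_x=(k(X_i,x))_i$, then

$$K_1(x,y)=k(x,y)-\mathbf k_x^\top\{I+\mathbf K+(I+\mathbf K)^{1/2}\}^{-1}\mathbf k_y.$$

**The survival kernel.** Let $\widehat G$ be the reverse Kaplan–Meier estimator from the first fold. Index the second fold by $i=1,\dots,n$, and put $Y_i=\Delta_i l_{T_i^*}/\widehat G(T_i^*)$, with $Y_i=0$ if the denominator vanishes. Starting from $f_0=0$, compute

$$f_i=f_{i-1}+\gamma\,k(X_i,\cdot)\{Y_i-f_{i-1}(X_i)\},\qquad \gamma=\min\{1/2,\,1/(n\varepsilon_T)\}. \tag{3}$$

Let $\bar f=n^{-1}\sum_{i=0}^{n-1}f_i$ and

$$K_2(x,y)=\langle\bar f(x),\bar f(y)\rangle_{\mathcal H}/\|\bar f\|_{\mathcal F}^2,$$

with $K_2=0$ if $\bar f=0$. Then $D_{K_2}$ is proportional to the squared norm of a fitted composition effect, as in the proposal of GM.

Our tests are

$$\varphi_X=\varphi[K_1],\qquad \varphi_*=\max\{\varphi[K_1],\varphi[K_2]\}.$$

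By Lemma 1, applied conditionally on the first two folds, both have level at most $\eta$ whatever the censoring mechanism.

## 5 Asymptotics of balance tests

### 5.1 Population covariance operators

Let $S:\mathcal G\to L^2(P)$ be the inclusion map. Then $\mathcal C=S^*S$ is the covariance operator and $\mathcal L=SS^*$ is the integral operator of $k$. Under assumptions i.) and ii.) below, $\mathcal L$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_j>0$ and $\sum_j\lambda_j\le1$. For a real or $\mathcal H$-valued function $f$, define

$$\|f\|_a^2=\sum_j\lambda_j^{-2a}\Big\|\int fe_j\,dP\Big\|^2.$$

For $f\in\mathcal G$ and $a\le1/2$ we have $\|f\|_a\le\|f\|_{\mathcal G}$.

Put $g=dQ/dP$, $h=g-1$, $h_j=\int he_j\,dP$ and $F_j=\int Fe_j\,dP$. Then $A=\sum_jh_jF_j$. The element $\delta=S^*h$ is the difference of the covariate mean embeddings, so $f\delta=\int f\,d(Q-P)$ for $f\in\mathcal F$. The power of $\varphi_X$ is governed by

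$$\Xi=\langle\delta,(I+n\mathcal C)^{-1/2}\delta\rangle=\sum_j\frac{\lambda_jh_j^2}{\sqrt{1+n\lambda_j}}.$$

### 5.2 Assumptions

Fix $\alpha,\beta\in[0,1/2]$, $R>0$ and $\tau>0$. The number $\kappa\in(0,1/4]$ may depend on $n$. The model consists of all laws satisfying i.) to vi.).

i.) The kernels are measurable, their RKHSs are separable, $k(x,x)\le1$, $l(t,t)\le1$, and $1\in\mathcal G$.

ii.) $\mathcal G$ is dense in $L^2(P)$.

iii.) $Q\ll P$, $\|g\|_\alpha\le R$ and $\|F\|_\beta\le R$.

iv.) The $3n$ control observations and the $n$ treated covariates are independent i.i.d. samples.

v.) $C$ is independent of $T$, and $\Delta$ is independent of $X$ given $T$ (Stute, 1993). The law of $C$ is continuous.

vi.) $T\le\tau$ and $\mathbb P(T^*\ge\tau)\ge\kappa$.

In vi.), $T$ should be read as a survival time restricted to the horizon $\tau$. Assumptions i.) and iii.) give $\|h\|_\alpha\lesssim1$.

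The requirement $1\in\mathcal G$ is harmless for the upper bounds. Replacing $k$ by $(1+k)/2$ increases the norms in iii.) by at most $\sqrt2$, because $t\mapsto t^{2a}$ is operator monotone for $0\le a\le1/2$.

The condition on $F$ implies the one that GM take from Muandet et al. (2021), namely that $\langle F(x),F(x')\rangle$ lies in the range of $\mathcal L^\beta\otimes\mathcal L^\beta$. Our lower bounds therefore apply under their condition too.

Only the lower bounds use the next assumption.

vii.) There is $c_0>0$ such that $\|1\|_{\mathcal G}^2\le1/c_0$, $R\ge3c_0^{-1/2}$, and $\mathcal X$ contains arbitrarily large finite sets whose Gram matrix is $\succeq c_0I$. Also $l_{t_0}\ne l_\tau$ for some $t_0\in(0,\tau)$.

The condition on $k$ holds for $(1+k_0)/2$ with $k_0$ Gaussian on $\mathbb R^p$, by taking distant points. It also holds for the Gaussian kernel on the unit sphere of an infinite-dimensional separable Hilbert space, by taking orthonormal points.

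### 5.3 Lower bounds and separation rates

**Theorem 1 (Lower bounds).** *In the model i.) to vi.), suppose that vii.) holds. For all large $n$, uniformly in $\kappa$,*

$$\rho_n^X\gtrsim n^{-1/2}+\varepsilon_X^s,\qquad \rho_n^*\gtrsim n^{-1/2}+\min\Big\{\varepsilon_X,\max\Big(\varepsilon_T,\frac1{n\log^2n}\Big)\Big\}^{s}.$$

*Proof.* We describe one family of laws and place three pairs of priors on it.

**The family.** Take points $x_0,\dots,x_J$ with Gram matrix $\succeq c_0I$. Attach to $x_j$ a triple $(p_j,u_j,v_j)$ with $p_j\ge0$ and $|u_j|,|v_j|\le1/2$, where $(p_0,u_0,v_0)=(1,0,0)$. Let

$$P\{x_j\}\propto p_j,\qquad Q\{x_j\}\propto p_j(1+u_j).$$

Given $X=x_j$, let $T=\tau$ with probability $(1+v_j)/2$, and $T=t_0$ otherwise. Independently, let $C$ be uniform on $(\tau,\tau+1)$ with probability $4\kappa$, and uniform on $(0,t_0)$ otherwise. Assumptions ii.), v.) and vi.) hold.

Regard $u$ and $v$ as functions of $x$, and put $\bar u=\int u\,dP$. Then

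$$g=\frac{1+u}{1+\bar u},\qquad F=\frac{l_\tau+l_{t_0}}2+v\,\frac{l_\tau-l_{t_0}}2,\qquad A=\frac{\operatorname{Cov}_P(u,v)}{1+\bar u}\,\frac{l_\tau-l_{t_0}}2.$$

The operator $\mathcal L$ dominates multiplication by $c_0P\{x_j\}$, and $P\{x_j\}\le p_j$. Operator monotonicity gives $\|u\|_\alpha^2\le c_0^{-1}\sum_jp_j^{1-2\alpha}u_j^2$, and likewise for $\|v\|_\beta$. By vii.), assumption iii.) therefore holds whenever

$$\sum_jp_j^{1-2\alpha}u_j^2\le\tfrac14,\qquad \sum_jp_j^{1-2\beta}v_j^2\le\tfrac14. \tag{4}$$

**Reduction to one point.** Put $N=6n$. Give the control and treated samples independent Poisson sizes with means $N\sum_{j\ge0}p_j$ and $N\sum_{j\ge0}p_j(1+u_j)$. Both means are at least $6n$, so both sizes exceed $3n$ with probability $1-O(1/n)$. Any test for the original experiment thus gives a test for this one, with errors increased by $O(1/n)$.

Our priors draw the triples for $j=1,\dots,J$ i.i.d., with $u_j=0$ under the null prior. The data at different points are then independent, and those at $x_0$ have a fixed law. Let $\chi^2$ be the chi-square divergence of the alternative mixture from the null mixture at one point $x_j$, $j\ge1$. The total variation distance between the full mixtures is at most $\frac12(e^{J\chi^2}-1)^{1/2}$.

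It follows that $\rho_n^*\gtrsim r$ for large $n$ if three conditions hold:

- (4) holds with probability tending to one under both priors;
- $\operatorname{Cov}_P(u,v)\ge r$ with probability tending to one under the alternative prior;
- $J\chi^2\le\log\{1+(1-2\eta)^2\}$.

Indeed, the last condition forces the two average errors of any test to sum to at least $1/2+\eta>2\eta$. For $\rho_n^X$ it suffices to compute $\chi^2$ from the covariates alone. Below, $\theta\in(0,1/3]$ is a constant chosen small enough for the last condition.

**First pair: the parametric term.** Take $J=1$, $p_1=1$ and $v_1=1/2$, with $u_1=\theta n^{-1/2}$ under the alternative. Then (4) holds, the covariance is $u_1/8$, and $\chi^2=e^{6\theta^2}-1$. Hence $\rho_n^X\ge\rho_n^*\gtrsim n^{-1/2}$.

The other two pairs use a scale $\varepsilon\in(0,1]$, amplitudes $a=\theta\varepsilon^\alpha$ and $b=\theta\varepsilon^\beta$, and independent uniform signs $\sigma_j$.

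**Second pair: equal masses.** Suppose $\alpha\ge1/4$ and $\varepsilon\le\varepsilon_X$. Take $J=\lfloor1/\varepsilon\rfloor$, $p_j=\varepsilon$ and $v_j=b\sigma_j$, with $u_j=a\sigma_j$ under the alternative. Then (4) holds. Since $w=1-P\{x_0\}\in[1/3,1/2]$, the covariance is at least $ab(w-w^2)\ge2ab/9$.

At one point, let $\mathsf Q_\pm$ be the alternative laws of the treated count given the sign, and let $\mathsf Q_0$ be its null law. Let $\mathsf P_\pm$ be the laws of the control data. Denote half-sums by bars and half-differences by primes. The null mixture is $\mathsf Q_0\otimes\bar{\mathsf P}$, and the alternative mixture is $\bar{\mathsf Q}\otimes\bar{\mathsf P}+\mathsf Q'\otimes\mathsf P'$.

For Poisson laws, $\int\mathsf Q_\sigma\mathsf Q_{\sigma'}/\mathsf Q_0=e^{\sigma\sigma'y}$, where $y=N\varepsilon a^2\le6\theta^2\le1$. Since $\int\mathsf P'=0$,

$$\chi^2=\cosh y-1+\sinh y\int\mathsf P'^2/\bar{\mathsf P}.$$

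The censored controls carry no information on the sign. The uncensored ones give two independent Poisson counts with means $2N\varepsilon\kappa(1\pm v_j)$. Therefore

$$\int\frac{\mathsf P'^2}{\bar{\mathsf P}}\le\int\big(\sqrt{\mathsf P_+}-\sqrt{\mathsf P_-}\big)^2\le4N\varepsilon\kappa\big(\sqrt{1+b}-\sqrt{1-b}\big)^2\le8N\varepsilon\kappa b^2.$$

Using $\cosh y-1\le y^2$ and $\sinh y\le2y$, we get

$$J\chi^2\le36\theta^4\big(n^2\varepsilon^{1+4\alpha}+16n^2\kappa\,\varepsilon^{1+2s}\big).$$

The second term is absent when only covariates are used. Choosing $\varepsilon=\varepsilon_X$ and $\varepsilon=\min(\varepsilon_X,\varepsilon_T)$, respectively, gives

$$\rho_n^X\gtrsim\varepsilon_X^s,\qquad \rho_n^*\gtrsim\min(\varepsilon_X,\varepsilon_T)^s\qquad(\alpha\ge1/4). \tag{5}$$

**Third pair: rare points with cancelling associations.** Here the shift is placed on rare points. Frequent, balanced points mask the repeated visits that would reveal it. The association between shift and survival changes sign with the mass of the point, so that it cancels in the low-order terms of the likelihood but not in $A$.

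For an integer $d\ge1$, let

$$z_i=1+\tfrac{d^2}2\{1-\cos(i\pi/d)\}\in[1,d^2+1],\qquad i=0,\dots,d.$$

Let $\omega_i=\prod_{j\ne i}z_j/(z_j-z_i)$ be the Lagrange weights for evaluation at zero. Then

$$\sum_i\omega_i=1,\qquad \sum_i\omega_iz_i^r=0\quad(1\le r\le d),\qquad \sum_i|\omega_i|\le4. \tag{6}$$

For the last bound, note that $\omega_i$ has sign $(-1)^i$. If $\mathsf T_d$ is the Chebyshev polynomial, then $\mathsf T_d(1-2(z-1)/d^2)$ equals $(-1)^i$ at $z_i$. Hence $\sum_i|\omega_i|=\mathsf T_d(1+2/d^2)\le\cosh2<4$.

Put $\nu=N\varepsilon$ and $t_*=\nu(d^2+1)$, and suppose $t_*\le1/2$. Take $J=\lfloor1/(2\varepsilon)\rfloor$ and draw each point as follows.

| Type | Probability | $p_j$ | $u_j$ under the alternative | $v_j$ |
|---|---|---|---|---|
| rare, $i=0,\dots,d$ | $\lvert\omega_i\rvert/(8z_i)$ | $\varepsilon z_i$ | $a\sigma_j\operatorname{sgn}\omega_i$ | $b\sigma_j$ |
| frequent | $\nu$ | $1/N$ | $0$ | $0$ |
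| absent | the remainder | $0$ | $0$ | $0$ |

In this paragraph sums run over $j\ge1$. We have $p_j\le1/N$ and $\mathbb E\sum p_j\le3/4$, so $\sum\mathbb Ep_j^2\le1/N$. By Chebyshev's inequality, $\sum p_j\le1$ with probability tending to one. This implies (4), since rare points have $p_j\ge\varepsilon$. Under the alternative, (6) gives

$$\mathbb E\sum p_ju_jv_j=J\varepsilon ab/8\ge ab/32,$$

and this sum has variance at most $a^2b^2/N$. The sums $\sum p_ju_j$ and $\sum p_jv_j$ are centred, with variances at most $a^2/N$ and $b^2/N$. Thus $\operatorname{Cov}_P(u,v)\ge ab/100$ with probability tending to one.

**Lemma 2.** *For this pair of priors, even if every control survival time is revealed,*

$$J\chi^2\le4e^{16}N\big(t_*^2a^4+t_*^{2d+2}a^2\big).$$

*Proof.* The data at a point reduce to three independent Poisson counts $m_1,m_2,m_3$. Their means are $t(1+v)/2$, $t(1-v)/2$ and $t(1+u)$, where $t=Np$. Put $m=m_1+m_2+m_3$. The density of the counts relative to their law at a frequent point is

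$$\Lambda(t,u,v)=e^{2-t(2+u)}\,t^m(1+v)^{m_1}(1-v)^{m_2}(1+u)^{m_3}.$$

For complex $|t|,|u|,|v|\le1$ we have $|\Lambda|\le M:=e^52^m$. Under the reference law, $\mathbb EM^2=e^{16}$.

Expand $\Lambda=\sum_{r\ge0}t^r\Lambda_r(u,v)$. Since $\Lambda$ is an entire function of $(t,tu,tv)$, each $\Lambda_r$ is a polynomial of degree at most $r$. Averaging over the sign produces

$$\Gamma_r(u)=\tfrac12\{\Lambda_r(u,b)+\Lambda_r(-u,-b)\},$$

which is constant for $r\le1$. By Cauchy's estimates, all coefficients of $\Gamma_r$ are bounded by $M$. Separating even and odd powers gives

$$\Gamma_r(\pm a)-\Gamma_r(0)=\Gamma_r^{\rm e}\pm\Gamma_r^{\rm o},\qquad |\Gamma_r^{\rm e}|\le2Ma^2,\qquad |\Gamma_r^{\rm o}|\le2Ma.$$

The difference between the two mixture densities is therefore

$$\frac\nu8\sum_{r\ge2}\sum_i(\nu z_i)^{r-1}\big(|\omega_i|\Gamma_r^{\rm e}+\omega_i\Gamma_r^{\rm o}\big).$$

By (6), the terms in $\Gamma_r^{\rm o}$ cancel for $2\le r\le d+1$. Since $\nu z_i\le t_*\le1/2$, the difference is at most $2M\nu(t_*a^2+t_*^{d+1}a)$ in absolute value.

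The null mixture has density at least $\nu$, because of the frequent points. Hence $\chi^2\le8e^{16}\nu(t_*^2a^4+t_*^{2d+2}a^2)$. Finally, $J\nu\le N/2$. ∎

If $\alpha<1/4$, take $\varepsilon=\varepsilon_X=n^{-3/(2+4\alpha)}$. Then $\nu=6n^{-(1-4\alpha)/(2+4\alpha)}$, so a large enough fixed $d$ gives $Nt_*^{2d+2}\to0$. Also $Nt_*^2a^4=216(d^2+1)^2\theta^4$. For small $\theta$ we obtain $\rho_n^X\ge\rho_n^*\gtrsim\varepsilon_X^s$.

If $\alpha\ge1/4$, take $d=\lceil\log N\rceil$ and $\varepsilon=1/\{2N(d^2+1)\}$, so that $t_*=1/2$. Then $Na^4\le\theta^4N\varepsilon\le\theta^4$ and $Nt_*^{2d+2}a^2\le\theta^2$. Hence $\rho_n^*\gtrsim(n\log^2n)^{-s}$.

Together with (5) and the parametric term, these bounds prove the theorem. ∎

**Theorem 2 (Upper bounds).** *In the model i.) to vi.), the tests $\varphi_X$ and $\varphi_*$ have separations at most constant multiples of*

$$n^{-1/2}+\varepsilon_X^s\qquad\text{and}\qquad n^{-1/2}+\min\{\varepsilon_X,\max(\varepsilon_T,1/n)\}^s,$$

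*respectively.*

*Proof.* We use three lemmas, proved in the Appendix. Put

$$\varepsilon=\frac1{n\gamma}=\max\Big(\frac2n,\varepsilon_T\Big),\qquad \Theta=\sum_j\min\Big(1,\frac{\lambda_j}\varepsilon\Big)h_j^2,\qquad \zeta=\sup_{t\le\tau}\Big|\frac{G(t)}{\widehat G(t)}-1\Big|.$$

**Lemma 3.** *$\mathbb E\|K_1\|_P^2\le2/n$, and $\mathbb P(D_{K_1}<x\,\Xi)\le x$ for $x>0$.*

**Lemma 4.** *For $0<x\le1$, $\mathbb P(\zeta>x)\le36/(n\kappa x^2)$.*

**Lemma 5.** *Conditionally on the first fold, on the event $\zeta\le1$,*

$$\mathbb E\|\bar f\delta-A\|^2\lesssim\varepsilon^{2s}+\Theta\Big(\zeta^2+\frac1{n\kappa}\Big),\qquad \mathbb E\Big[\|\bar f\|_{L^2(P)}^2+\frac{\|\bar f\|_{\mathcal F}^2}n\Big]\lesssim1+\frac\gamma\kappa.$$

By Lemma 3, with probability at least $1-\eta/2$ we have both $\|K_1\|_P^2\le8/(\eta n)$ and $D_{K_1}\ge\eta\Xi/4$. Lemma 1 then gives a constant $B_1$ such that both tests have power at least $1-\eta$ if $\Xi\ge B_1n^{-3/2}$. It remains to treat laws with

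$$\Xi<B_1n^{-3/2}. \tag{7}$$

**Covariates alone.** By Cauchy–Schwarz, $\|A\|^2\le R^2\sum_j\lambda_j^{2\beta}h_j^2$. The terms with $\lambda_j<\varepsilon_X$ sum to at most $\|h\|_\alpha^2\varepsilon_X^{2s}$. By (7), the others sum to at most

$$\Xi\sup_{\varepsilon_X\le\lambda\le1}\big(\lambda^{2\beta-1}+\sqrt n\,\lambda^{2\beta-1/2}\big)\lesssim\frac1n+\varepsilon_X^{2\beta}\Big(\frac1{n^{3/2}\varepsilon_X}+\frac1{n\varepsilon_X^{1/2}}\Big).$$

By (2), each term in the last bracket is at most $\varepsilon_X^{2\alpha}$. Thus (7) implies

$$\|A\|^2\lesssim\sum_j\lambda_j^{2\beta}h_j^2\lesssim n^{-1}+\varepsilon_X^{2s}. \tag{8}$$

This proves the claim for $\varphi_X$, and the same bound for $\varphi_*$.

**Adding the survival times.** Let $B_2=144/\eta$. If $n\kappa<B_2$, then $\varepsilon_T\gtrsim n^{-1/(1+2s)}\ge\varepsilon_X$, and there is nothing more to prove.

Suppose $n\kappa\ge B_2$, so that $\varepsilon\le1$. By Lemma 4, $\zeta^2\le B_2/(n\kappa)\le1$ with probability at least $1-\eta/4$. Comparing the coefficients of $\Theta$ and $\Xi$, and using (7), gives

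$$\Theta\le\Xi\,\sqrt{1+n\varepsilon}/\varepsilon\lesssim1/(n\varepsilon).$$

Also $\gamma/(n\kappa)=1/(n^2\kappa\varepsilon)\le\varepsilon^{2s}$. By Lemma 5 and Markov's inequality, with probability at least $1-\eta/2$,

$$\|\bar f\delta-A\|^2+\frac{\|\bar f\|_{L^2(P)}^2}n+\frac{\|\bar f\|_{\mathcal F}^2}{n^2}\lesssim\frac1n+\varepsilon^{2s}.$$

Suppose $\|A\|$ exceeds a large constant times $n^{-1/2}+\varepsilon^s$. On this event $\bar f\ne0$, and

$$D_{K_2}=\frac{\|\bar f\delta\|^2}{\|\bar f\|_{\mathcal F}^2},\qquad \|K_2\|_P\le\frac{\|\bar f\|_{L^2(P)}^2}{\|\bar f\|_{\mathcal F}^2}.$$

Hence $K_2$ satisfies the condition of Lemma 1, and $\varphi_*$ has power at least $1-\eta$. ∎

The two bounds for $\rho_n^*$ have the same order if $\alpha<1/4$, if $s\ge1/2$, or if $\varepsilon_T\ge1/n$. The last condition is $n\kappa\le n^{2s}$. In the remaining region their ratio is at most of order $(\log n)^{2s}\le\log n$.

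**Corollary 1 (When survival times help).** *Assume i.) to vii.).*

*(a) For fixed $\kappa$, $\rho_n^*=n^{-r+o(1)}$, where*

$$r=\min\Big\{\frac12,\ (\alpha+\beta)\max\Big(1,\frac3{2+4\alpha}\Big)\Big\}.$$

*Moreover, $\rho_n^*\asymp n^{-1/2}$ if and only if $\alpha+3\beta\ge1$ or $\alpha+\beta\ge1/2$.*

*(b) If $\kappa\asymp n^{-c}$ with $c\ge0$, then $\rho_n^*/\rho_n^X$ tends to zero polynomially if and only if*

$$\alpha>\frac14,\qquad \beta<\frac14,\qquad c<\frac{4(\alpha-\beta)}{1+4\alpha}.$$

*Proof.* See Appendix.

**Corollary 2 (Two-sample testing).** *Assume i.) to vii.) with $\beta=0$. For tests that use only covariates, the minimax separation measured by $\|g-1\|_{L^2(P)}$ has order $n^{-3\alpha/(2+4\alpha)}$ for $0\le\alpha\le1/4$ and $n^{-2\alpha/(1+4\alpha)}$ for $1/4\le\alpha\le1/2$. The test $\varphi_X$ attains it for every such $\alpha$.*

*Proof.* See Appendix.

## 6 Numerical illustration

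The table lists exponents of $1/n$ for fixed $\kappa$. They are computed from the theorems, not from simulations. The second column is the estimation exponent in (1), which is the separation that this guarantee would give by thresholding.

| $(\alpha,\beta)$ | From (1) | Best covariate test | Best test |
|---|---|---|---|
| $(0,1/6)$ | $1/26$ | $1/4$ | $1/4$ |
| $(0,1/3)$ | $1/14$ | $1/2$ | $1/2$ |
| $(1/8,1/8)$ | $1/16$ | $3/10$ | $3/10$ |
| $(3/8,0)$ | $3/26$ | $3/10$ | $3/8$ |
| $(1/2,0)$ | $1/6$ | $1/3$ | $1/2$ |

For the effect of censoring, take $(\alpha,\beta)=(3/8,0)$ and $\kappa\asymp n^{-c}$. The exponent stays at $3/8$ for $c\le1/4$. It equals $3(2-c)/14$ for $1/4\le c\le3/5$, and $3/10$ afterwards. So $n^{3/4}$ controls under observation at the horizon give the full gain in the exponent, while $n^{2/5}$ give none in the worst case.

## 7 Discussion

The threshold $\alpha=1/4$ has a simple explanation. A shift produces a signal in the covariates that is quadratic in $g-1$, so contributions from different scales cannot cancel. This signal reveals shifts of the largest allowed size down to eigenvalues of order $\varepsilon_X$. The survival times add a signal that is bilinear in $g-1$ and $F$. Below eigenvalues of order $1/n$, the third pair of priors cancels it. The times can therefore help only if the covariates stop short of that scale, which is the case $\alpha>1/4$.

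The results have several limits.

- We have not closed the logarithmic gap when $\alpha\ge1/4$, $s<1/2$ and $n\kappa>n^{2s}$.
- The step size in $\varphi_*$ depends on $s$ and $\kappa$, although its level does not. The rejection threshold is conservative, and we have not optimised constants.
- As in GM, no eigenvalue decay is imposed. The least favourable covariate laws are discrete and, in $\mathbb R^p$, spread over regions that grow with $n$. Faster rates may hold on a fixed compact set. Theorem 1 does not cover the Gaussian kernel on $\mathbb R^p$ without an intercept.
- The null hypothesis is $P=Q$. A rejection is evidence of imbalance, but not necessarily of $A\ne0$.

## Appendix: proofs of auxiliary results

### Proof of Lemma 1

If $P=Q$, exchanging $U_i$ and $V_i$ preserves the law of the data. So $(H_{ij})$ has the law of $(\sigma_i\sigma_jH_{ij})$ for independent uniform signs $\sigma_i$. The products $\sigma_i\sigma_j$, $i<j$, are centred and orthonormal. Chebyshev's inequality, conditionally on the data, gives the level.

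For the power, put $\psi_i=L(V_i,\cdot)-L(U_i,\cdot)$, so that $H_{ij}=\langle\psi_i,\psi_j\rangle$. Let

$$D=\|\mathbb E\psi_1\|^2=D_K+D_{K^2},\qquad \Sigma^2=\mathbb EH_{12}^2=\|\mathbb E\,\psi_1\otimes\psi_1\|_{HS}^2.$$

Let $m_P$ and $m_Q$ be the mean embeddings for the kernel $K^2$. Then $\|m_P\|=\|K\|_P$ and $\|m_Q-m_P\|^2=D_{K^2}\le D$. Since $|L|\le2|K|$,

$$\Sigma\le4\|m_P+m_Q\|\le8\|K\|_P+4\sqrt D.$$

Under the stated condition with $B_0\ge1$, this gives $\Sigma\le12nD/\sqrt{B_0}$.

The statistic $\binom n2^{-1}\sum_{i<j}H_{ij}$ has mean $D$. By Hoeffding's variance formula, its variance is at most

$$\frac4n\mathbb E\langle\psi_1,\mathbb E\psi_1\rangle^2+\frac{4\Sigma^2}{n^2}\le\frac{4\Sigma D}n+\frac{4\Sigma^2}{n^2}.$$

The threshold, divided by $\binom n2$, has second moment at most $8\Sigma^2/(\eta n^2)$. Both bounds are arbitrarily small multiples of $D^2$ when $B_0$ is large. Chebyshev's and Markov's inequalities finish the proof. ∎

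### Proof of Lemma 3

Let $B=(I+n\widehat{\mathcal C})^{-1/2}$. Then

$$\|K_1\|_P^2=\operatorname{tr}(B\mathcal CB\mathcal C)\le\|B\mathcal C\|_{HS}^2=\sum_j\lambda_j\|BS^*e_j\|^2.$$

For $z\in\mathcal G$ and $a\in\mathbb R^n$,

$$\|Bz\|^2\le\sum_ia_i^2+\Big\|z-\sum_ia_ik_{X_i}\Big\|^2.$$

To see this, put $f=B^2z$ and write $\|Bz\|^2=\sum_ia_if(X_i)+\langle z-\sum_ia_ik_{X_i},f\rangle$. Then apply Cauchy–Schwarz, noting that $\sum_if(X_i)^2+\|f\|^2=\|Bz\|^2$.

Take $z=S^*e_j$ and $a_i=e_j(X_i)/n$. Each of the two terms has expectation at most $1/n$. Since $\sum_j\lambda_j\le1$, the first claim follows.

For the second claim, assume $\Xi>0$ and put $f=(I+n\mathcal C)^{-1/2}\delta$. Then

$$\Xi^2=\langle\delta,f\rangle^2\le\langle\delta,B\delta\rangle\langle f,B^{-1}f\rangle=D_{K_1}\langle f,B^{-1}f\rangle.$$

Operator concavity of the square root gives $\mathbb EB^{-1}\preceq(I+n\mathcal C)^{1/2}$. Hence $\mathbb E\langle f,B^{-1}f\rangle\le\Xi$, and Markov's inequality applies. ∎

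### Proof of Lemma 4

Let $y(t)=\mathbb P(T^*\ge t)=\mathbb P(T\ge t)G(t)$, and let $\hat y$ be its empirical version. The ratio $\hat y/y$ is a martingale with mean one, and its variance at $\tau$ is at most $1/(n\kappa)$. By Doob's inequality, $\hat y\ge y/2$ on $[0,\tau]$ except with probability at most $4/(n\kappa)$.

Let $\mathsf M$ be the compensated counting process of observed censorings, so that $d\langle\mathsf M\rangle=n\hat y\,(-dG)/G$. While $\hat y>0$, the Kaplan–Meier identity (Fleming and Harrington, 1991, Section 3.2) states that

$$Z(t):=\frac{\widehat G(t)}{G(t)}-1=-\int_0^t\frac{\widehat G(u-)}{G(u)}\,\frac{d\mathsf M(u)}{n\hat y(u)}.$$

Define a martingale $\tilde Z$ by inserting the predictable indicator of $\{\hat y(u)\ge y(u)/2,\ \widehat G(u-)\le2G(u)\}$ in this integral. Then

$$\mathbb E\tilde Z(\tau)^2\le\frac8n\int_0^\tau\frac{-dG}{yG}\le\frac8{n\,\mathbb P(T\ge\tau)\,G(\tau)}\le\frac8{n\kappa}.$$

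Suppose that $\hat y\ge y/2$ throughout and $\sup|\tilde Z|\le x/2$. The processes $Z$ and $\tilde Z$ agree up to and including the first time that $Z$ exceeds one. So there is no such time, and they agree on $[0,\tau]$. In that case $\zeta\le x$.

By Doob's inequality, the exceptional probability is at most $4/(n\kappa)+32/(n\kappa x^2)\le36/(n\kappa x^2)$. ∎

### Proof of Lemma 5

All expectations are conditional on the first fold. By v.),

$$\tilde F(x):=\mathbb E[Y_i\mid X_i=x]=\mathbb E[l_T\,G(T)/\widehat G(T)\mid X=x].$$

Thus $\|\tilde F(x)-F(x)\|\le\zeta$ and $\|\tilde F(x)\|\le2$. The noise $\xi_i=Y_i-\tilde F(X_i)$ satisfies $\mathbb E[\|\xi_i\|^2\mid X_i]\le\sigma^2:=4/\kappa$.

By linearity, $f_i=f_i'+f_i''$, where the two parts follow (3) with responses $\tilde F(X_i)$ and $\xi_i$. Split the residual $r_i=Y_i-f_{i-1}(X_i)$ correspondingly as $r_i'+r_i''$.

**The noiseless part.** For any $f\in\mathcal F$, expanding the square gives

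$$\|f_i'-f\|_{\mathcal F}^2\le\|f_{i-1}'-f\|_{\mathcal F}^2+\gamma\|\tilde F(X_i)-f(X_i)\|^2-\gamma(1-\gamma)\|r_i'\|^2. \tag{9}$$

Summing with $f=0$ yields $\|f_i'\|_{\mathcal F}^2\le4\gamma n$ and $\sum_i\|r_i'\|^2\le8n$. Since $\mathbb E\|r_i'\|^2=\mathbb E\|\tilde F-f_{i-1}'\|_{L^2(P)}^2$, it follows that $n^{-1}\sum_{i<n}\mathbb E\|f_i'\|_{L^2(P)}^2\lesssim1$.

Next take $f=\sum_{\lambda_j\ge\varepsilon}\lambda_j^{-1}(S^*e_j)F_j$. It satisfies $\|f\|_{\mathcal F}^2\le R^2\varepsilon^{2\beta-1}$ and $\|F-f\|_{L^2(P)}^2\le R^2\varepsilon^{2\beta}$. Summing (9) now gives

$$\mathbb E\sum_{i=1}^n\|r_i'\|^2\lesssim n(\varepsilon^{2\beta}+\zeta^2). \tag{10}$$

**The noise part.** For $z\in\mathcal G$,

$$f_i''z=f_{i-1}''\{z-\gamma z(X_i)k_{X_i}\}+\gamma z(X_i)\xi_i,$$

and the two terms are orthogonal in expectation. We claim that $\mathbb E\|f_i''z\|^2\le\gamma\sigma^2\|z\|^2$ for every $z$. This is clear for $i=0$. If it holds for $i-1$, independence of $f_{i-1}''$ and $X_i$ gives

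$$\mathbb E\|f_i''z\|^2\le\gamma\sigma^2\{\|z\|^2-(2\gamma-\gamma^2)\mathbb Ez(X)^2\}+\gamma^2\sigma^2\mathbb Ez(X)^2\le\gamma\sigma^2\|z\|^2.$$

In particular,

$$\mathbb E\|f_i''(x)\|^2\le\gamma\sigma^2\ \text{ for all }x,\qquad \mathbb E[\|r_i''\|^2\mid X_i]\le2\sigma^2. \tag{11}$$

Since $I-\gamma k_{X_i}\otimes k_{X_i}$ is a contraction, we also have $\mathbb E\|f_i''\|_{\mathcal F}^2\le i\gamma^2\sigma^2$. These bounds, those for $f_i'$, and convexity prove the second claim of the lemma.

**The composition effect.** Define the martingale differences

$$\mathsf D_i(z)=z(X_i)r_i-\mathbb E[z(X_i)r_i\mid\text{past}].$$

Recursion (3) reads

$$f_iz=f_{i-1}(I-\gamma\mathcal C)z+\gamma\int z\tilde F\,dP+\gamma\mathsf D_i(z).$$

Put $w_m=\gamma\sum_{q=0}^{m-1}(I-\gamma\mathcal C)^q\delta$, with $w_0=0$. Unrolling and averaging gives

$$\bar f\delta=\frac1n\sum_{m=0}^{n-1}\int w_m\tilde F\,dP+\frac1n\sum_{i=1}^n\mathsf D_i(w_{n-i}). \tag{12}$$

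In $L^2(P)$, the function $w_m$ has coefficients $\phi_{mj}h_j$, where

$$\phi_{mj}=1-(1-\gamma\lambda_j)^m\in[0,\min(1,\lambda_j/\varepsilon)].$$

Also $\|w_m\|_{\mathcal G}^2=\sum_j\phi_{mj}^2h_j^2/\lambda_j$. Since $\alpha\le1/2$,

$$\|w_m\|_{L^2(P)}^2\le\Theta,\qquad \|w_m\|_\infty^2\le\|w_m\|_{\mathcal G}^2\lesssim\varepsilon^{-1}\min(\varepsilon^{2\alpha},\Theta). \tag{13}$$

Replacing $\tilde F$ by $F$ changes the first term of (12) by at most $\zeta\sqrt\Theta$. After this replacement, the term differs from $A$ by at most

$$\sum_j\Big\{\frac1n\sum_{m<n}(1-\gamma\lambda_j)^m\Big\}|h_j|\,\|F_j\|\le\sum_j\min\Big(1,\frac\varepsilon{\lambda_j}\Big)|h_j|\,\|F_j\|\le\varepsilon^s\|h\|_\alpha\|F\|_\beta,$$

where we used $s\le1$. By (10), (11) and (13), the second term of (12) has second moment at most

$$\frac2{n^2}\sum_i\mathbb E\big[w_{n-i}(X_i)^2(\|r_i'\|^2+\|r_i''\|^2)\big]\lesssim\frac{\varepsilon^{2s}+\Theta\zeta^2}{n\varepsilon}+\frac\Theta{n\kappa}.$$

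Since $n\varepsilon\ge2$, the first claim follows. ∎

### Proof of Corollary 1

(a) For $\alpha<1/4$, the theorems give $\rho_n^*\asymp n^{-1/2}+n^{-3s/(2+4\alpha)}$. This is parametric exactly when $\alpha+3\beta\ge1$.

For $\alpha\ge1/4$ we have $\varepsilon_X\ge1/n$. If $s<1/2$, then $\varepsilon_T\lesssim1/n$ and the exponent is $s$. If $s\ge1/2$, both $n^{-s}$ and $\varepsilon_T^s$ are $O(n^{-1/2})$.

The two criteria combine as stated. For $\alpha\le1/4$, the inequality $s\ge1/2$ implies $\alpha+3\beta\ge1$, and for $\alpha\ge1/4$ the converse holds.

(b) A polynomial gain occurs exactly when $\varepsilon_X$ is polynomially larger than both $1/n$ and $\varepsilon_T$, and $\varepsilon_X^s$ is polynomially larger than $n^{-1/2}$. The first requirement is $\alpha>1/4$. Given this, the other two are

$$\frac{2-c}{1+2s}>\frac2{1+4\alpha},\qquad \frac{2s}{1+4\alpha}<\frac12.$$

These are the stated conditions on $c$ and $\beta$. ∎

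### Proof of Corollary 2

With $\beta=0$, (8) shows that (7) implies $\|h\|_{L^2(P)}^2\lesssim n^{-1}+\varepsilon_X^{2\alpha}\lesssim\varepsilon_X^{2\alpha}$. This gives the upper bound. Since $\|F(x)\|\le1$, we have $\|A\|\le\|h\|_{L^2(P)}$. The lower bound therefore follows from Theorem 1. ∎
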